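\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage{bm,amsmath,amssymb,mathtools}
\usepackage{hyperref}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\bm{1}}
\newcommand{\Trc}{\operatorname{tr}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Poorly Connected Layers as Fluctuation Shields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Noise passed from a diffusively coupled network to a second copy of it can be strongly amplified, by a factor of order $n^4$ for cycles of $n$ nodes. We ask how much of this amplification can be removed by inserting a fixed number $r$ of intermediate layers, with undirected attractive coupling and bounded degree. For any network, one such layer gains at most a constant factor. Several layers can at best remove the contribution of the $O(T)$ slowest modes, where $T$ is the product of their mixing times. For $r\ge2$ we construct sparse unweighted layers that attain this bound on cycles and on periodic lattices of dimension below six, when the mixing times are at least of order $\ln n$ and $T$ is at most a small power of $n$. For cycles the optimal amplification is then of order $n^4/T^5$, up to $T=n^{1/8}$. We also give two explicit weighted layers that reduce it to $O(n^2)$ for infinitely many $n$. Poor connectivity is necessary: between cycles, intermediate layers whose algebraic connectivities stay bounded away from zero cannot lower the order $n^4$.
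\end{abstract}

\maketitle

\textbf{Introduction}.-- Many networked systems are organized in stages, where the state of one group of interacting units drives the next group~\cite{Bia18}. Noise that enters an early stage then reaches the later ones with correlations shaped by every network it has crossed. For a single network, the limits that structure imposes on fluctuations are well studied~\cite{Bam12,Sia16}, and couplings can be optimized against a given noise~\cite{Ron18}. For layered systems, Tyloo~\cite{Tyl22} showed that fluctuations are strongly amplified when consecutive layers share slow Laplacian modes. Subsequent work treated the resulting escapes from basins of attraction~\cite{Tyl22b} and layers with separated time scales~\cite{Tyl24}. Two remedies are proposed in Ref.~\cite{Tyl22}: raising the algebraic connectivity of the layers, and reducing the overlap between the modes of connected layers. When the source and the receiver cannot be modified, a natural way to follow both is to place a well-connected, unrelated network between them. Yet Fig.~2(b) of Ref.~\cite{Tyl22} shows numerically that an Erd\H{o}s--R\'enyi layer between two cycles does not prevent amplification. This raises the question of whether any intermediate layers can shield the receiver, and by how much. To our knowledge, neither a general bound nor a shielding construction has been given.

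In this letter, we provide both, for a fixed number of intermediate layers of bounded degree between two copies of the same network. We first prove that the failure observed in Ref.~\cite{Tyl22} occurs for every single intermediate layer, and that the number of slow modes that several layers can block is limited by the product of their mixing times. We then show that two poorly connected layers do block slow modes. On cycles and low-dimensional lattices, the two bounds agree up to constant factors over a polynomial range of mixing times.\\

\textbf{Layered system with buffers}.-- We use the dynamics and the inter-layer coupling of Ref.~\cite{Tyl22}. Each layer has $n\ge2$ nodes. The first and last layers have the same Laplacian $\LL$. Between them lie $r$ layers, called \textit{buffers}, with Laplacians $\BB_1,\dots,\BB_r$. With $J=\one\one^\top/n$ and $\Pi=I-J$, the system reads
\begin{align}
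\dot{\bm x}&=-\LL\bm x+\bm\eta\,,\nonumber\\
\dot{\bm y}_j&=-\BB_j\bm y_j+\Pi\bm y_{j-1}\,,\qquad j=1,\dots,r\,,\quad \bm y_0=\bm x\,,\label{model}\\
\dot{\bm z}&=-\LL\bm z+\Pi\bm y_r\,,\nonumber
\end{align}
with zero initial conditions and $\langle\eta_i(t)\eta_k(t')\rangle=\delta_{ik}\delta(t-t')$. All networks are connected and undirected, with nonnegative weights and weighted degrees at most $\Delta$. Their eigenvalues therefore lie in $[0,2\Delta]$. Some such bound is needed, since multiplying a buffer's weights by a large number suppresses every signal. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $r$, $\Delta$ and the parameter $\kappa$ introduced later. We write $a\asymp b$ for $cb\le a\le Cb$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\LL$ and $\bm u_\alpha$ its orthonormal eigenvectors. For a matrix $Y$, put $Y_{\alpha\beta}=\bm u_\alpha^\top Y\bm u_\beta$. In the long time limit, the total variance of the last layer is
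\begin{equation}\label{V}
V=\sum_i\langle z_i^2\rangle=\int_{-\infty}^{\infty}\frac{\dd\omega}{2\pi}\,\big\|(\ii\omega+\LL)^{-1}M(\ii\omega)(\ii\omega+\LL)^{-1}\big\|_F^2\,,
\end{equation}
where $M(s)=(s+\BB_r)^{-1}\cdots(s+\BB_1)^{-1}$ on $\one^\perp$ and $M(s)\one=0$. We set
\begin{equation}
S_a=\sum_{\alpha\ge2}\lambda_\alpha^{-a}\,,\qquad \Phi(N)=\sum_{\alpha>N+1}\lambda_\alpha^{-3}\quad(N\ge0)\,.
\end{equation}
The total variance of $\Pi\bm x$ is $S_1/2$, so the \textit{amplification factor} is $\mathcal A=2V/S_1$. Without buffers one has $V=S_3/4$, which gives $\mathcal A\asymp n^4$ for cycles~\cite{Tyl22}. The quantity $\Phi(N)$ is what remains of $S_3$ when the $\lfloor N\rfloor$ slowest nonzero modes are deleted.

We denote by $\gamma_j$ the algebraic connectivity of buffer $j$, i.e.\ the second smallest eigenvalue of $\BB_j$. Its \textit{mixing time} $\tau_j$ is the first time at which every row of $e^{-t\BB_j}$ is within total variation distance $1/4$ of the uniform distribution. The diagonal entries of $e^{-t\BB_j}$ are at least $e^{-\Delta t}$, so $\tau_j\ge c$.\\

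\textbf{Limits to shielding}.-- The following bounds hold for every outer network and every choice of buffers.

\medskip\noindent
\textbf{Theorem 1.} \textit{For the system (\ref{model}):}

(a) \textit{If $r=1$, then $V\ge S_3/(128\pi\Delta^2)$.}

(b) \textit{For every $r\ge1$, $V\ge c\,\Phi(CT)$, where $T=\tau_1\cdots\tau_r$.}

(c) \textit{If all $\gamma_j\ge\gamma>0$, then} (b) \textit{also holds with $T=[\gamma^{-1}\ln(2+\gamma^{-1})]^r$.}

\medskip\noindent
\textit{Proof.} (a) For $0<b\le2\Delta$ and fixed $\omega$, the numbers $(\ii\omega+b)^{-1}$ lie in one quadrant of the complex plane. The absolute values of their real and imaginary parts add up to $(b+|\omega|)/(b^2+\omega^2)\ge1/(2\Delta+|\omega|)$. For $\alpha\ge2$, $M_{\alpha\alpha}(\ii\omega)$ is a convex combination of such numbers. Hence $|M_{\alpha\alpha}(\ii\omega)|^2\ge1/(32\Delta^2)$ for $|\omega|\le\lambda_\alpha$. Keeping only these entries and frequencies in Eq.~(\ref{V}) proves (a).

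(b) We test the response against a kernel with nonnegative entries and keep the diagonal terms. This idea comes from the Cassels--Montgomery lemma and its heat kernel versions~\cite{Mon94,Ste21}. For $\bm t\in[0,\infty)^r$, let $s=\sum_jt_j$ and $U_{\bm t}=e^{-t_r\BB_r}\cdots e^{-t_1\BB_1}$, which is doubly stochastic. The impulse response $h$ from $\bm\eta$ to $\bm z$ satisfies $V=\int_0^\infty\|h(t)\|_F^2\,\dd t$ and
\begin{equation}
h_{\alpha\alpha}(t)=\int_{s\le t}(t-s)\,e^{-\lambda_\alpha(t-s)}\,(U_{\bm t}-J)_{\alpha\alpha}\,\dd\bm t\,.
\end{equation}
For $0<\sigma\le2\Delta$, define
\begin{equation}
Z=\sum_{\alpha\ge1}(\lambda_\alpha+\sigma)^{-3}\,,\qquad
\mathcal I=\sum_{\alpha\ge1}\int_0^\infty t\,e^{-(\lambda_\alpha+\sigma)t}\,h_{\alpha\alpha}(t)\,\dd t\,.
\end{equation}
The Cauchy--Schwarz inequality gives $\mathcal I^2\le VZ/4$. Exchanging the integrals gives $\mathcal I=\int\psi(\bm t)\,\dd\bm t$, where $\psi(\bm t)=\Trc[G(s)(U_{\bm t}-J)]$ and
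\begin{equation}
G(s)=\int_0^\infty v(v+s)\,e^{-(v+s)(\LL+\sigma)}e^{-v\LL}\,\dd v
=e^{-s(\LL+\sigma)}\big[2(2\LL+\sigma)^{-3}+s(2\LL+\sigma)^{-2}\big]\,.
\end{equation}
The first expression shows that $G(s)$ has nonnegative entries. The second shows that it is positive definite and, as $e^{-x}(2+x)\le2$ for $x\ge0$, that
\begin{equation}\label{G}
\Trc[G(s)J]\le2\sigma^{-3}\,,\qquad \tfrac14e^{-4\Delta s}Z\le\Trc G(s)\le2Z\,.
\end{equation}
On the cube $[0,1/\Delta]^r$ the diagonal entries of $U_{\bm t}$ are at least $e^{-r}$. Dropping its other entries, we obtain there
\begin{equation}\label{early}
\psi(\bm t)\ge\tfrac14e^{-5r}Z-2\sigma^{-3}\,.
\end{equation}

Outside the cube we use the standard bound on the separation distance~\cite{Lev17}, which we rederive. Any two rows $p,p'$ of the symmetric matrix $e^{-\tau_j\BB_j}$ satisfy $\sum_l\min(p_l,p_l')\ge1/2$, and so $\sum_lp_lp'_l\ge1/(4n)$. Thus $e^{-2\tau_j\BB_j}$ equals $J/4$ plus $3/4$ times a doubly stochastic matrix. It follows that, entrywise, $U_{\bm t}\ge(1-\delta_j)J$ with $\delta_j=(3/4)^{\lfloor t_j/2\tau_j\rfloor}$, for each $j$. Therefore, for all $\bm t$,
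\begin{equation}\label{late}
\psi(\bm t)\ge-2\sigma^{-3}\min_j\delta_j\ge-2\sigma^{-3}\prod_j\delta_j^{1/r}\,.
\end{equation}
Integrating Eqs.~(\ref{early}) and (\ref{late}), and using $T\ge c$, yields
\begin{equation}\label{I}
\mathcal I\ge c_1Z-C_1T\sigma^{-3}\,.
\end{equation}
Let $N=16C_1T/c_1$. We may assume $\lfloor N\rfloor+2\le n$, since otherwise $\Phi(N)=0$. Choose $\sigma=\lambda_{\lfloor N\rfloor+2}$. The eigenvalues $\lambda_\alpha\le\sigma$ give $Z\ge N/(8\sigma^3)$, so $\mathcal I\ge c_1Z/2$ and $V\ge c_1^2Z$. The eigenvalues $\lambda_\alpha\ge\sigma$ give $Z\ge\Phi(N)/8$. This proves (b).

(c) Here $\|U_{\bm t}-J\|\le e^{-\gamma s}$, so $|\psi|\le2Ze^{-\gamma s}$ by Eq.~(\ref{G}). The region $s>s_*$ thus contributes at most $2Z(2/\gamma)^re^{-\gamma s_*/2}$ in absolute value. Take $s_*=C\gamma^{-1}\ln(2+\gamma^{-1})$ with $C$ large. Then $s_*\ge r/\Delta$, and this contribution is at most half the integral over the cube of the positive term in Eq.~(\ref{early}). The region $s\le s_*$ has volume at most $s_*^r$, and $\psi\ge-2\sigma^{-3}$ on it. Hence Eq.~(\ref{I}) holds with the new value of $T$, and the proof ends as before. \eop

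\medskip
For a cycle, $\Phi(N)\asymp n^6/(N+1)^5$ when $N\le n/2$, and $S_1\asymp n^2$. So $\mathcal A$ remains at least of order $n^4$ with one arbitrary buffer. The same is true with any fixed number of buffers whose algebraic connectivities are bounded away from zero, however their eigenmodes are arranged.\\

\textbf{Two buffers between cycles}.-- A product of two positive definite matrices can send a vector to an orthogonal one, as is familiar from the theory of such products~\cite{Bal68}. We now use Laplacians to do this for many slow modes at once. It is enough to control the static response $M=M(0)$. For a matrix $Y=\Pi Y\Pi$, put
\begin{equation}\label{norm}
\|Y\|_{\LL}^2=\sum_{\alpha,\beta\ge2}\frac{|Y_{\alpha\beta}|^2}{2\lambda_\alpha\lambda_\beta(\lambda_\alpha+\lambda_\beta)}\,.
\end{equation}
This is the value of Eq.~(\ref{V}) when $M(\ii\omega)$ is replaced by $Y$. Changing one resolvent at a time gives $\|M(\ii\omega)-M\|\le\Gamma|\omega|$, with $\Gamma=(\sum_j\gamma_j^{-1})\prod_j\gamma_j^{-1}$. Since $\|\omega(\ii\omega+\LL)^{-1}\|\le1$, we conclude that
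\begin{equation}\label{static}
V\le2\|M\|_{\LL}^2+\Gamma^2S_1\,.
\end{equation}
The resolvent bounds also control the buffers themselves:
\begin{equation}\label{inside}
\langle|\bm y_j|^2\rangle\le(\gamma_1\cdots\gamma_j)^{-2}S_1/2\,.
\end{equation}

Let $p\equiv3\pmod4$ be a large prime, $m=p+2\lceil\sqrt p\,\rceil$ and $n=2pm$. Note that $m$ is coprime to $2p$. Number the nodes along the cycle by $\mathbb Z_n$, and call each residue class modulo $m$ a \textit{block}. In each block, let $A_2$ be the even nodes, $A_1$ the odd nodes that are nonzero squares modulo $p$, and $A_3$ the other odd nodes. Let $Q_1$ be the orthogonal projector onto the span of the indicators of the $m$ sets $A_1\cup A_2$. Define $Q_2$ in the same way from the sets $A_2\cup A_3$. The buffers are
\begin{equation}\label{explicit}
\BB_j=D_j-\frac{D_j\one\one^\top D_j}{\one^\top D_j\one}\,,\qquad D_j=I-\frac{g}{1+g}\,Q_j\,,\qquad g(g-3)=\frac{2(9p^2-1)}{p+1}\,,\quad g>3\,.
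\end{equation}
Each $\BB_j$ has zero row sums, negative off-diagonal entries and diagonal entries at most one. It is therefore the Laplacian of a connected network with weighted degrees at most one. Moreover $g\asymp\sqrt p$, and eigenvalue interlacing gives $\gamma_j\ge1/(1+g)$.

\medskip\noindent
\textbf{Theorem 2.} \textit{With the two weighted buffers (\ref{explicit}) between two cycles of $n=2pm$ nodes, $\mathcal A\le Cn^2$. The total variance of each buffer is at most $Cn$ times that of the first layer.}

\medskip\noindent
\textit{Proof.} The second claim follows from Eq.~(\ref{inside}) and $n\asymp p^2$. As $\Gamma^2\le Cp^3$, the first follows from Eq.~(\ref{static}) once we show $\|M\|_\LL^2\le Cp^8$. We work in the Fourier basis $\chi_k(l)=n^{-1/2}e^{2\pi\ii kl/n}$, $-n/2<k\le n/2$. The eigenvalue of $\LL$ on $\chi_k$ is at least $16k^2/n^2$.

Translation by $2p$ commutes with $Q_1$, $Q_2$ and both buffers, so $M_{kk'}=0$ unless $k\equiv k'\pmod m$. Consider first the modes with $m\mid k$. The weight in Eq.~(\ref{norm}) is at most $\lambda_\alpha^{-3}+\lambda_\beta^{-3}$, and $\|M\|\le(1+g)^2$. These modes thus contribute at most $Cp^2(n/m)^6\le Cp^8$.

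From now on $m\nmid k$. These modes are orthogonal to $D_j\one$, which is invariant under the translation, so $M=(I+gQ_2)(I+gQ_1)$ on their span. On the even or the odd nodes of a block, $\chi_k$ is a constant of modulus $n^{-1/2}$ times an additive character of $l$ modulo $p$. If $p\nmid k$, this character is nontrivial. By the quadratic Gauss sum, its sum over the nonzero squares is $(-1\pm\ii\sqrt p)/2$. The sums of $\chi_k$ over $A_1,A_2,A_3$ are then $\zeta,0,-\zeta$, with $|\zeta|^2=(p+1)/(4n)$. Write $n_1=(3p-1)/2$ and $n_2=(3p+1)/2$ for the sizes of $A_1\cup A_2$ and $A_2\cup A_3$. Our choice of $g$ gives
\begin{equation}\label{zero}
M_{kk}=1+m|\zeta|^2\left(\frac g{n_1}+\frac g{n_2}-\frac{g^2p}{n_1n_2}\right)=1-\frac{(p+1)\,g(g-3)}{2(9p^2-1)}=0\qquad(p\nmid k)\,.
\end{equation}
The same sums give $|Q_j\chi_k|^2\le C/p$ for $p\nmid k$. Hence $|M_{kk'}|^2\le Cb_kb_{k'}$, where $b_k=p$ if $p\mid k$ and $b_k=1$ otherwise.

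By Eq.~(\ref{zero}), the diagonal terms contribute at most $C\sum_{j\ne0}p^2n^6/(jp)^6\le Cn^6/p^4$. For an off-diagonal term, order the indices so that $|k|\le|k'|$. Then $|k'|\ge m/2$, and the term is at most $Cn^6b_kb_{k'}/(k^2k'^4)$. When $p\nmid k'$, we sum first over $k'\equiv k\pmod m$ and then use $\sum_kb_k/k^2\le C$. This gives at most $Cn^6/m^4$. When $k'=jp$, we sum first over $k$, and obtain at most
\begin{equation}\label{last}
\frac{Cn^6}{p^3}\sum_{j:\,m\nmid j}\frac1{j^4}\left(\frac1p+\frac1{\operatorname{dist}(jp,m\mathbb Z)^2}\right).
\end{equation}
For $|j|\le m/[2(m-p)]$ the distance equals $|j|(m-p)\ge2\sqrt p$. For the remaining $j$ it is at least one, and the sum of $j^{-4}$ is $O(p^{-3/2})$. So Eq.~(\ref{last}) is also at most $Cn^6/p^4\le Cp^8$. \eop

\medskip
This example has a Braess-type consequence. Add a link of weight $1/n$ between every pair of nodes in both buffers. Their algebraic connectivities rise above one, while their degrees stay below two. By Theorem~1(c), the added links multiply the variance of the last layer by at least $cn^2$. In a single layer, adding links can only decrease the variance $S_1/2$.\\

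\textbf{Sparse buffers for more general networks}.-- We now match Theorem~1(b), using unweighted buffers. Call $\LL$ \textit{$\kappa$-homogeneous} if, for every $\lambda>0$, the projector $P$ onto its eigenvalues in $(0,\lambda]$ satisfies $P_{ii}\le\kappa\Trc P/n$ for all $i$. Every vertex-transitive network has $\kappa=1$.

\medskip\noindent
\textbf{Theorem 3.} \textit{Let $r\ge2$ and let $\LL$ be $\kappa$-homogeneous. Let $\theta_1,\dots,\theta_r\ge C$ be integers whose product $q$ is at most $n/900$. There are connected unweighted buffers of maximum degree at most $12$ with $\gamma_j\ge c/\theta_j$, with $\tau_j\le C\theta_j$ whenever $\theta_j\ge\ln n$, and such that}
\begin{equation}\label{upper}
V\le C\left[\Phi(cq)+\frac{q^3S_{3/2}^2}{n}+q^4S_1\right].
\end{equation}
\textit{Each buffer has total variance at most $Cq^2S_1$.}

\medskip
The proof uses four known facts.

(F1) There is an absolute constant $c_0>0$ such that, for every $k\ge2$, some graph $H_k$ on $k$ nodes has degrees at most four and algebraic connectivity at least $c_0$. For large $k$, a random 4-regular graph will do~\cite{Fri08}.

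(F2) The mixing time of an irreducible reversible continuous-time Markov chain on a finite set is at most an absolute constant times the largest expected hitting time of a set of stationary measure at least $1/3$ (Ref.~\cite{Oli12}, Theorem~2; see also Ref.~\cite{Per15}).

(F3) If $Y$ is positive semidefinite with $Y_{ii}\le1$, there are random vectors $\bm a,\bm b\in\{\pm1\}^n$ with $\EE\,\bm a\bm b^\top=Y/2$. This is Krivine's rounding for the Grothendieck inequality, which allows any factor up to $(2/\pi)\ln(1+\sqrt2)>1/2$~\cite{Kri79,Alo06}.

(F4) A function $F$ of a uniform permutation of $n$ objects satisfies $\operatorname{Var}F\le(2n)^{-1}\sum_{a<b}\EE|F-F^{ab}|^2$, where $F^{ab}$ is its value after transposing $a$ and $b$~\cite{Dia81}. If $F$ also depends on further independent variables $\xi_a$, one adds $\frac12\sum_a\EE|F-F^a|^2$, where $F^a$ is its value after resampling $\xi_a$~\cite{Efr81}. Summing over entries extends this to matrices with the Frobenius norm.

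\medskip\noindent
\textit{Proof.} We build the buffers on an abstract set of $n$ nodes. We then identify this set with the nodes of $\LL$ through one random bijection, common to all buffers.

\smallskip
\textit{Step 1: the graphs.} Let $K=\lfloor n/30q\rfloor\ge30$. Divide the nodes into a \textit{core} of $24Kq$ nodes, $2K$ \textit{blocks} of $3q$ nodes, and fewer than $30q$ spare nodes. The core holds more than $3n/4$ nodes. The blocks come in $K$ mirror pairs, and $a'$ denotes the mirror image of a block node $a$. Split each block into parts $A_1,A_2,A_3$ of size $q$, in the same way for mirror blocks. The \textit{cluster} of a block is $A_1\cup A_2$ in buffers $1,\dots,r-1$, and $A_2\cup A_3$ in buffer $r$.

In buffer $j$, with $\theta=\theta_j$, the core carries the Cartesian product of $H_\theta$ and $H_{24Kq/\theta}$. Its algebraic connectivity is at least $c_0$. Fix a node $o$ of $H_\theta$, and call the core nodes with first coordinate $o$ \textit{ports}. In the first block of each pair, place $H_{2q}$ on the cluster and join $2q/\theta$ of its nodes to one port each, never reusing a port. Attach the other $q$ nodes of these blocks, and the spare nodes, as leaves to distinct core nodes. Finally, give each mirror block the same internal edges and the same core neighbors as its partner. All degrees are at most $8+2+2=12$. Exchanging the two blocks of any pair is an automorphism of every buffer.

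\smallskip
\textit{Step 2: spectra.} Let $\varphi$ be a vector, $\mathcal E=\varphi^\top\BB_j\varphi$, and $\bar\varphi_0$ its mean on the core. The sum of $(\varphi_a-\bar\varphi_0)^2$ over the core and the leaves is at most $C\mathcal E$. So is the sum, over all clusters, of the squared deviations of $\varphi$ from its cluster mean $\bar\varphi$. For an edge from a cluster node $a$ to a port $b$,
\begin{equation}
(\bar\varphi-\bar\varphi_0)^2\le3\left[(\bar\varphi-\varphi_a)^2+(\varphi_a-\varphi_b)^2+(\varphi_b-\bar\varphi_0)^2\right].
\end{equation}
Summing over these edges gives $\sum_{\rm clusters}2q(\bar\varphi-\bar\varphi_0)^2\le C\theta\mathcal E$. Hence $|\Pi\varphi|^2\le C\theta\mathcal E$, that is, $\gamma_j\ge c/\theta_j$. The claim on the variance of the buffers now follows from Eq.~(\ref{inside}).

If all $2K$ cluster means equal $\bar\varphi_0$, the same estimates give $|\Pi\varphi|^2\le C\mathcal E$. So at most $2K$ nonzero eigenvalues of $\BB_j$ lie below some constant $c$. The static response $M$ is therefore a matrix of norm at most $C$ plus a matrix of rank at most $2rK$. As $Kq\le n$, we get
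\begin{equation}\label{nu}
\|M\|\le Cq\,,\qquad|\nu|\le C\,,\quad\text{where }\nu=\Trc M/n\,.
\end{equation}

For $w\in\mathbb R^{3q}$, let $w^{[k]}$ equal $w$ on the first block of pair $k$, $-w$ on its mirror block, and zero elsewhere. The contributions of the two blocks cancel at the core, so $\BB_jw^{[k]}=(D_jw)^{[k]}$. Here $D_j$ now denotes the principal submatrix of $\BB_j$ on one block, which we take to be the same for all blocks. Since $w^{[k]}\perp\one$, the smallest eigenvalue $\epsilon_j$ of $D_j$ is at least $c/\theta_j$, and
\begin{equation}\label{mirror}
Mw^{[k]}=(M_*w)^{[k]}\,,\qquad M_*=D_r^{-1}\cdots D_1^{-1}\,.
\end{equation}

\smallskip
\textit{Step 3: mixing times.} Let $\theta=\theta_j\ge\ln n$, and consider the random walk generated by $-\BB_j$. Started uniformly in a cluster, it leaves after a mean time at most $\|D_j^{-1}\|\le C\theta$. Started at any node of the cluster, the part of its law that has not left by time $C\ln n$ is at most twice the uniform law, by (F1). The mean exit time is thus at most $C\theta$ from every starting node.

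Now let time run only while the walk is in the core. The resulting chain has the Laplacian of the core plus that of some weighted links between ports, namely the Schur complement of $\BB_j$. Its spectral gap is at least $c_0$, and its first coordinate is the walk on $H_\theta$. A set $\Omega$ of at least $n/3$ nodes contains at least $n/12$ core nodes. After a core time $t_0=C\ln n$, the walk therefore lies in $\Omega$ with probability at least $1/24$. Meanwhile, its expected time at ports is at most $\int_0^{t_0}(\theta^{-1}+e^{-c_0t})\,\dd t\le C$. On average it thus makes at most $C$ excursions into clusters. It also makes on average at most $2t_0$ excursions into leaves, each of mean duration one. Such a trial takes an expected real time at most $C\theta$ from any starting node. Repeating trials bounds the expected hitting time of $\Omega$ by $C\theta$, and (F2) gives $\tau_j\le C\theta_j$.

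\smallskip
\textit{Step 4: responses of both signs.} Let $v_j\in\mathbb R^{3q}$ be the normalized indicator of the cluster in buffer $j$. Then $v_j^\top D_jv_j=1/\theta_j$, so $\epsilon_j\le1/\theta_j$. All other eigenvalues of $D_j$ are at least $\min(c_0,1)$. Hence $v_j$ lies within $C\theta_j^{-1/2}$ of the lowest eigenvector, and $\epsilon_jD_j^{-1}=v_jv_j^\top+O(\theta_j^{-1/2})$ in operator norm. As $v_1=\dots=v_{r-1}$ and $v_r^\top v_1=1/2$,
\begin{equation}\label{rankone}
M_*=\frac1{\epsilon_1\cdots\epsilon_r}\left[\tfrac12v_rv_1^\top+O\big(\max\nolimits_j\theta_j^{-1/2}\big)\right].
\end{equation}
Let $M_*^\circ$ be $M_*$ with its diagonal set to zero. It also satisfies Eq.~(\ref{rankone}), because the entries of $v_rv_1^\top$ are at most $1/(2q)$. On the vectors $\one_{A_1}\pm\one_{A_3}$, of squared norm $2q$, the quadratic form of $\frac12v_rv_1^\top$ equals $\pm q/4$. The prefactor in Eq.~(\ref{rankone}) is at least $q$. Since all $\theta_j\ge C$, we can scale these two vectors down to obtain $w_+$ and $w_-$ with
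\begin{equation}\label{signs}
\|w_\pm\|_\infty\le1\,,\qquad w_\pm^\top M_*^\circ w_\pm=\pm q^2/8\,.
\end{equation}
This is the step that requires $r\ge2$.

\smallskip
\textit{Step 5: the random bijection.} Let $N_0=c_2q$, with $c_2<1$ a small constant. Let $P$ be the projector onto the eigenvalues of $\LL$ in some interval $(0,\lambda]$, with the largest possible rank $N\le N_0$. We allow $N=0$. If $N<N_0/2$, the nonzero modes numbered $N+1,\dots,\lfloor N_0\rfloor+1$ share one eigenvalue, and at least half of them are counted in $\Phi(N_0/2)$. In all cases, therefore,
\begin{equation}\label{mult}
\Phi(N)\le2\Phi(N_0/2)\,.
\end{equation}
Put $\beta=q^2/[16(n-1)^2]$ and $\rho=-\nu/(K\beta)$. Then $|\rho|\le Cn/q$ by Eq.~(\ref{nu}). Homogeneity gives $16|\rho|P_{ii}\le1$ if $c_2$ is small enough. By (F3), changing the sign of $\bm b$ if needed, there are sign vectors with $\EE\,\bm a\bm b^\top=8\rho P$. Take an independent uniform sign $\varsigma$ and set $f=\Pi(\bm a+\varsigma\bm b)/4$. Then
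\begin{equation}\label{f}
f\perp\one\,,\qquad\|f\|_\infty\le1\,,\qquad\EE\,\varsigma ff^\top=\rho P\,.
\end{equation}
Draw an independent copy $(\varsigma_k,f_k)$ for each pair of blocks, and write $w_k=w_{\varsigma_k}$.

Start from a uniform random bijection $\pi_0$ from the abstract nodes to the nodes of $\LL$. For each node $a$ in the first block of pair $k$, let $(i,i')=(\pi_0(a),\pi_0(a'))$. Keep these two images with probability $\frac12+\frac14w_k(a)[f_k(i)-f_k(i')]$, and exchange them otherwise. Each decision uses its own independent uniform variable $\xi_a$. Call the resulting bijection $\pi$. Given the $(\varsigma_k,f_k)$, we have for $i\ne i'$
\begin{equation}\label{pair}
\Pr[\pi(a)=i,\ \pi(a')=i']=\frac{1+\frac12w_k(a)[f_k(i)-f_k(i')]}{n(n-1)}\,.
\end{equation}
Summing over $i'$ or over $i$ shows that the law of $\pi(a)$ is $\one/n+\mu_a$, where $\mu_a=w_k^{[k]}(a)f_k/[2(n-1)]$ for $a$ in either block of pair $k$. Outside the blocks, $\mu_a=0$.

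\smallskip
\textit{Step 6: cancellation of the slow modes.} After the identification $\pi$, the static response is $M^\pi=\sum_{a,b}M_{ab}\,\bm e_{\pi(a)}\bm e_{\pi(b)}^\top$, where $\bm e_i$ are the coordinate vectors. Let $W=\LL^{-3/4}$ on $\one^\perp$, with $W\one=0$. The matrix $W^2$ is a nonnegative combination of the projectors in the definition of homogeneity. Hence $|W\bm e_i|^2\le R^2:=\kappa S_{3/2}/n$. Let $X$ have columns $X_a=W\bm e_{\pi(a)}$, and put $F=WM^\pi W=XMX^\top$. We first compute the mean of $F$ given the $(\varsigma_k,f_k)$, which we denote by $\EE'F$. There are three kinds of terms.

For $b=a$, the corrections due to $\mu_a$ and $\mu_{a'}=-\mu_a$ cancel, because $M_{aa}=M_{a'a'}$. These terms sum exactly to $\nu W^2$.

For $b=a'$, Eq.~(\ref{pair}) and $\sum_iW\bm e_i=0$ give $\EE'X_aX_{a'}^\top=-W^2/[n(n-1)]$. These terms have total Frobenius norm at most $CqR^2$.

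For all other $a,b$, the images $\pi(a)$ and $\pi(b)$ depend on different variables $\xi$ and on two disjoint sets of at most two values of $\pi_0$. Their joint law is thus within $C/n$, in total variation, of the product of their laws. Hence $\EE'X_aX_b^\top=W\mu_a\mu_b^\top W$ up to an error of norm $CR^2/n$. As $\sum_{a,b}|M_{ab}|\le n^{3/2}\|M\|$, these errors add up to at most $Cq\sqrt nR^2$. In the sum of the main terms $M_{ab}\mu_a\mu_b^\top$, different pairs of blocks contribute nothing, by Eq.~(\ref{mirror}). Within pair $k$, the identity $M_{aa}-M_{aa'}=(M_*)_{aa}$ and Eq.~(\ref{signs}) give
\begin{equation}
\sum_a\sum_{b\ne a,a'}M_{ab}\,w_k^{[k]}(a)\,w_k^{[k]}(b)=2w_k^\top M_*^\circ w_k=\varsigma_kq^2/4\,.
\end{equation}
Altogether,
\begin{equation}\label{mean}
\Big\|\EE'F-W\Big(\nu\Pi+\beta\sum_{k=1}^K\varsigma_kf_kf_k^\top\Big)W\Big\|_F^2\le Cq^2nR^4\,.
\end{equation}

Next we apply (F4) to $\pi_0$ and the $\xi_a$. Transposing $a$ and $b$ changes $X$ only in the columns indexed by $\mathcal D=\{a,a',b,b'\}$, where we set $a'=a$ outside the blocks. Each column moves by at most $2R$. The change in $F$ therefore has squared Frobenius norm at most
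\begin{equation}
CR^2\sum_{d\in\mathcal D}\left(|XM\bm e_d|^2+|XM^\top\bm e_d|^2\right)+Cq^2R^4\,.
\end{equation}
Resampling $\xi_a$ obeys the same bound with $\mathcal D=\{a,a'\}$. Each $d$ occurs in at most $2n$ transpositions and one resampling. Moreover $\|XM\|_F^2$ and $\|XM^\top\|_F^2$ are at most $Cq^2nR^2$. Hence
\begin{equation}\label{var}
\EE'\|F-\EE'F\|_F^2\le Cq^2nR^4\,.
\end{equation}

Finally, $\beta\sum_k\varsigma_kf_kf_k^\top$ has mean $K\beta\rho P=-\nu P$, by Eq.~(\ref{f}). Its terms are independent, and $|Wf_k|^2\le nS_{3/2}$. After multiplication by $W$ on both sides, its variance is thus at most $K\beta^2n^2S_{3/2}^2\le Cq^3S_{3/2}^2/n$. Together with Eqs.~(\ref{mean}) and (\ref{var}), this shows that some bijection $\pi$ satisfies
\begin{equation}
M^\pi=\nu(\Pi-P)+Y\,,\qquad\|WYW\|_F^2\le Cq^3S_{3/2}^2/n\,.
\end{equation}
Equation~(\ref{norm}) gives $\|\Pi-P\|_\LL^2=\Phi(N)/4$. It also gives $\|Y\|_\LL^2\le\|WYW\|_F^2/4$, since $\lambda_\alpha+\lambda_\beta\ge2\sqrt{\lambda_\alpha\lambda_\beta}$. With $\Gamma\le Cq^2$, Eqs.~(\ref{static}), (\ref{nu}) and (\ref{mult}) now yield Eq.~(\ref{upper}). \eop\\

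\textbf{Optimal shielding of cycles and lattices}.-- On a $d$-dimensional periodic lattice with equal sides, $\kappa=1$ and $\lambda_\alpha\asymp(\alpha/n)^{2/d}$ for $\alpha\ge2$. For $d\le5$ this gives $\Phi(N)\asymp n^{6/d}(N+1)^{1-6/d}$ when $N\le n/2$. Both $S_{3/2}^2/n$ and $S_1$ are then smaller than $n^{6/d}$ by a power of $n$. So the first term of Eq.~(\ref{upper}) dominates as long as $q\le n^{a_d}$, for some $a_d>0$. For the cycle the three terms are of order $n^6/q^5$, $q^3n^5$ and $q^4n^2$, so one may take $a_1=1/8$. Combining Theorem~1(b) with Theorem~3 for $\theta_j=\lfloor ct_j\rfloor$ gives the following result.

\medskip\noindent
\textbf{Corollary.} \textit{Fix $r\ge2$, $\Delta\ge12$ and $1\le d\le5$. Let the outer network be the $d$-dimensional periodic lattice with equal sides, with $n$ large. Let $t_1,\dots,t_r\ge C\ln n$ have product $T\le n^{a_d}$. Among all buffers with degrees at most $\Delta$ and mixing times $\tau_j\le t_j$, the optimal variance is $V\asymp n^{6/d}\,T^{1-6/d}$, and unweighted buffers attain this order. In particular, for cycles and $T\le n^{1/8}$,}
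\begin{equation}\label{law}
\mathcal A_{\rm opt}\asymp\frac{n^4}{(t_1\cdots t_r)^5}\,.
\end{equation}

The restriction $t_j\ge C\ln n$ is natural for unweighted buffers, since a walk on a graph of bounded degree needs a time of order $\ln n$ to reach most nodes. One may instead require $\gamma_j\ge\gamma$ for all buffers, with $n^{-1/(8r)}\le\gamma\le c$. Theorem~1(c), and Theorem~3 with $\theta_j=\lfloor c/\gamma\rfloor$, then give for cycles
\begin{equation}\label{gaplaw}
\frac{c\,n^4\gamma^{5r}}{\ln^{5r}(1/\gamma)}\le\mathcal A_{\rm opt}\le C\,n^4\gamma^{5r}\,.
\end{equation}
The better connected the buffers are required to be, the more amplification is unavoidable.\\

\textbf{Conclusion}.-- We have bounded how far a fixed number of bounded-degree layers can suppress the amplification found in Ref.~\cite{Tyl22} between two identical networks. One intermediate layer gains at most a constant factor. Two or more can convert slow modes into faster ones, which the last layer damps. Because the coupling is attractive, the number of modes they can remove is at most of the order of the product of their mixing times. This limit is attained on cycles and lattices in the range covered by the Corollary. When the outer layers are fixed, strengthening the intermediate ones can therefore increase the fluctuations by a power of the system size.

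Several questions remain open. We have proved Eq.~(\ref{law}) only up to $T=n^{1/8}$, and Eq.~(\ref{gaplaw}) only up to a logarithmic factor. With no constraint on mixing times, Theorem~2 shows that two weighted buffers between cycles can reach $\mathcal A=O(n^2)$, but we do not know the optimal exponent. It would also be interesting to decide whether some fixed number of buffers keeps $\mathcal A$ bounded on cycles, and to treat outer networks that differ from each other or have localized slow modes.

\end{document}
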